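# Filtering Partial Conjunction Hypotheses Under Arbitrary Study Dependence: A Fourth-Root Law for Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

A finding replicates when it is present in several studies, and partial conjunction (PC) hypotheses turn this requirement into a testing problem. Filtering makes PC tests far more powerful, but its guarantees rest on the joint law of the studies, which is often unknown when they share subjects. We ask how much filtering can gain when this dependence is unrestricted. If nothing is known about the non-null $p$-values, no procedure improves on the Bonferroni exponent. If each $z$-score is marginally normal, the gain is polynomial in the number $m$ of features. We propose ExFilter, which uses the excess of small $p$-values in each study to bound how many features could have produced a given hit. It controls the FWER, PFER and FDR for finite $m$ under arbitrary dependence between studies. When at most $m^\sigma$ features depart from noise, we determine which pairs of discovery and replication exponents a valid procedure can guarantee to accept. ExFilter attains this boundary without knowing $\sigma$. For FWER control, one study must reach the genome-wide level $1/m$. The critical replication threshold is then $m^{-b}$, with $b=(3-\sqrt{1-2\sigma})^2/16$ for $\sigma\le 4/9$ and $b=\sigma$ otherwise. As the signals become sparse, this exponent tends to $1/4$.

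## 1 Introduction

Claims of replication often rest on two thresholds. In a genome-wide association study (GWAS) of $m$ variants, a discovery study must reach a $p$-value of order $1/m$. A second study then needs a much weaker $p$-value, corrected only for the number of variants carried forward. The partial conjunction (PC) framework (Benjamini and Heller, 2008) makes such claims precise. Bogomolov and Heller (2013) justify the two-threshold rule for a follow-up study on new subjects. AdaFilter (Wang et al., 2022) and later methods (Dickhaus et al., 2026; Tran, 2026; Liu and Lin, 2026) treat the studies symmetrically, and assume that they are independent.

Dey et al. (2025) point out that biobanks and shared controls make this assumption untenable for many GWAS. They propose e-Filter, an $e$-value version of AdaFilter intended for unknown study dependence. Its guarantees require a Lehmann-type condition on the filtering and selection statistics, and this condition fails for a feature that is null in every study (Section 2.2). Their work therefore raises a question: *if the dependence between studies is truly arbitrary, can any filter be valid, and how weak a replication $p$-value can it accept?*

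In this paper we answer the question for statistics that are marginally normal. We propose ExFilter, which multiplies the PC $p$-value by an upper confidence bound on the number of effects large enough to explain the discovery $p$-value. We prove that it controls the familywise error rate (FWER), the per-family error rate (PFER) and the false discovery rate (FDR) under every coupling of the studies (Theorems 1 and 2). We then compute its power on sparse data (Theorem 3) and show that no valid procedure has a better exponent (Theorem 4).

For FWER control with $s=m^\sigma$ signals, the results read as follows, up to factors $m^{o(1)}$.

- The smallest $p$-value of a feature must be below $1/m$. No filter can relax this requirement.
- If $s\ge m^{4/9}$, or if the smallest $p$-value is below $m^{-3/2}$, a replication $p$-value of $1/s$ suffices. This is the threshold of the classical two-stage rule with $s$ hits.
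- For hits near the genome-wide level and smaller $s$, a stricter threshold is needed. Its exponent exceeds $1/4$ for every $\sigma>0$ and tends to $1/4$ as $\sigma\to0$. The replication $z$-score must then be half the genome-wide critical value.

The barrier at $1/4$ persists when the studies are in fact independent and normal, as long as the procedure must guard against dependence (Theorem 5). Some knowledge of the non-null margins is also essential (Proposition 2).

An alternative route is locally simultaneous inference (Zrnic and Fithian, 2024), which corrects for all features that could plausibly have been selected. This is the closest earlier idea to ours. With the usual sup-norm confidence band, however, it retains every feature within about $2\sqrt{2\log m}$ of the discovery threshold. It therefore gives no polynomial gain until that threshold is below $m^{-4}$. ExFilter only counts the plausible features, without identifying them, and its gain starts at $1/m$.

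Several of our tools are borrowed. Excess counts underlie higher criticism (Donoho and Jin, 2004) and the lower confidence bounds of Meinshausen and Rice (2006) and Cai, Jin and Low (2007). The last paper also uses a monotone ratio of excesses like the one in Lemma 1. Spending part of the level on a confidence bound for a nuisance parameter follows Berger and Boos (1994). The lower bounds combine the second-moment method for sparse mixtures (Ingster, 1997) with a contamination argument in the style of Chen, Gao and Ren (2018).

## 2 Multiple testing of partial conjunction hypotheses

### 2.1 Problem setup

There are $n$ studies and $m$ features. Study $i$ reports a statistic $X_{ij}$ for the base null $H_{0ij}:\mu_{ij}=0$, with $p$-value $P_{ij}=2\bar\Phi(|X_{ij}|)$, where $\bar\Phi=1-\Phi$. Fix $2\le r\le n$. The PC null $H_{0j}^{r/n}$ states that fewer than $r$ of $\mu_{1j},\dots,\mu_{nj}$ are non-zero. Let $\mathcal H_0$ index the true PC nulls. For a procedure with $R$ rejections, $V$ of them in $\mathcal H_0$,
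$$\mathrm{FWER}=\mathrm{pr}(V\ge1),\qquad \mathrm{PFER}=E(V),\qquad \mathrm{FDR}=E\{V/\max(R,1)\}.$$
We work under two conditions.

**Assumption 1.** $X_{ij}\sim N(\mu_{ij},1)$ for each $i$ and $j$.

**Assumption 2.** For each $i$, the variables $X_{i1},\dots,X_{im}$ split into independent blocks of size at most a known number $B$.

Assumption 1 concerns margins only, so the statistics need not be jointly normal. Assumption 2 concerns one study at a time. It holds with $B=1$ when the columns of $X=(X_{ij})$ are independent, as in Dey et al. (2025). Neither condition restricts the dependence between studies.

### 2.2 Conventional procedures and existing filters

Let $P_{(1)j}\le\dots\le P_{(n)j}$ be the ordered $p$-values of feature $j$, and let
$$S_j=(n-r+1)P_{(r)j}$$
be the Bonferroni PC $p$-value. For $j\in\mathcal H_0$, fix $n-r+1$ null studies. At least one of them has a $p$-value no larger than $P_{(r)j}$, so $\mathrm{pr}(S_j\le x)\le x$ under any dependence.

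The Bonferroni and Benjamini–Hochberg (BH) procedures can be applied to $S_1,\dots,S_m$; see Bogomolov (2023) for results under dependence. These procedures, like the e-PCH procedure of Dey et al. (2025), reject only when $P_{(r)j}\le\alpha R/m$. A very small $P_{(1)j}$ is of no help to them.

Filters use $F_j=(n-r+1)P_{(r-1)j}$ to reduce the multiplicity. With calibrator $\kappa x^{\kappa-1}$, $\kappa\in(0,1)$, the PFER version of e-Filter rejects when $S_j<x$. Here $x$ is the largest value with $\kappa^{-1}x^{1-\kappa}\max(1,\#\{j:F_j<x\})\le\alpha$.

The theory of e-Filter assumes that $\mathrm{pr}(F_j\le x)\ge x^{d_2}$ for all $x\in(0,1)$ and some $d_2<1$. A feature that is null in every study has $\mathrm{pr}(F_j\le x)\le nx$, so it violates this condition. The violation can matter for every $\kappa$. Take $n=r=2$, two identical studies with independent null features, and $1/(2-\kappa)<A<1$. At $x=m^{-A}$ the left side of the constraint is of order $m^{1-A(2-\kappa)}\to0$. Hence e-Filter falsely rejects all of the roughly $m^{1-A}$ features with $S_j<m^{-A}$.

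## 3 The ExFilter procedure

### 3.1 Motivation

Take two studies and a feature that is null in the second. Suppose it passes the discovery threshold in the first study with probability $\pi_j$. Under independence, it also has a replication $p$-value below $x$ with probability $\pi_jx$. Under the worst coupling this probability is $\min(\pi_j,x)$. The quantity to control is therefore $\sum_j\min(\pi_j,x)$, which depends on the margins alone.

Moderate effects are the difficult case. Informally, suppose that $m^{1/4}$ features have mean $\frac12\sqrt{2\log m}$ in the first study. Each reaches genome-wide significance with probability about $m^{-1/4}$, so about one of them does. The worst coupling gives that feature a replication $p$-value of about $m^{-1/4}$. A larger group of weaker effects would give a smaller replication $p$-value, but it would also leave a visible excess of moderately small $p$-values. The transition is at the point $(3/4,1/4)$ where the detection boundary of Ingster (1997) and Donoho and Jin (2004) changes form. ExFilter measures this excess.

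### 3.2 Formal definitions

For $u\in(0,1)$ let $z_u=\bar\Phi^{-1}(u/2)$, and define the power and the excess power of the level-$u$ test by
$$\beta_u(\mu)=\bar\Phi(z_u-\mu)+\bar\Phi(z_u+\mu),\qquad D_u(\mu)=\beta_u(\mu)-u.$$
For $0<p\le u$ and $s>0$, put
$$T_u(p,s)=\inf_{\mu>0}\frac{\max\{s,D_p(\mu)\}}{D_u(\mu)}.\tag{1}$$

**Lemma 1.** Let $0<p\le u<1$. The function $D_u$ is even, vanishes at $0$ and is strictly increasing on $[0,\infty)$. The ratio $D_p/D_u$ is non-decreasing on $(0,\infty)$. For every real $\mu$ and every $s>0$,
$$\min\{s,D_p(\mu)\}\le T_u(p,s)\,D_u(\mu).\tag{2}$$
If $s<1-p$, then $T_u(p,s)=s/D_u(\hat\mu)$, where $\hat\mu>0$ solves $D_p(\hat\mu)=s$.

Choose an integer $L\ge1$ and $\delta\in(0,1)$. Let $\mathcal U=\{m^{-l/L}:l=1,\dots,L\}$ and $\ell=B\log(nL/\delta)$. With $N_i(u)=\#\{j:P_{ij}\le u\}$, define
$$E_u=\sum_{i,j}D_u(\mu_{ij}),\qquad \hat E_u=\sum_{i=1}^n\Big\{N_i(u)-mu+\sqrt{2\ell N_i(u)}+2\ell\Big\}_+ .$$
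Thus $E_u$ is the expected excess of $p$-values below $u$. Lemma 2 shows that $\hat E_u$ is an upper confidence bound for it.

**Lemma 2.** Under Assumptions 1–2, $\mathrm{pr}(E_u\le\hat E_u\text{ for all }u\in\mathcal U)\ge1-\delta$.

**Definition 1.** The ExFilter score of feature $j$ is
$$Q_j=\max\Big\{2nmP_{(1)j},\ \ 4L\min_{u\in\mathcal U,\ u\ge P_{(1)j}}\hat E_u\,T_u(P_{(1)j},S_j)\Big\},\tag{3}$$
where an empty minimum is $+\infty$. For a working level $\alpha_0>0$ there are two procedures.

1. (ExFilter FWER/PFER.) Reject $H_{0j}^{r/n}$ if $Q_j\le\alpha_0$.
2. (ExFilter FDR.) Let $Q_{(1)}\le\dots\le Q_{(m)}$ and $R=\max\{k:Q_{(k)}\le\alpha_0k\}$, with $\max\emptyset=0$. Reject $H_{0j}^{r/n}$ if $Q_j\le\alpha_0R$.

The first term in (3) asks for genome-wide significance in one study. By Lemma 1, the second is $4LS_j$ times $\min_u\hat E_u/D_u(\hat\mu)$. Here $\hat\mu$ is roughly the difference between the discovery and replication $z$-scores, and $\hat E_u/D_u(\hat\mu)$ bounds the number of effects of size at least $\hat\mu$. This number takes the place of $m$ in the Bonferroni correction. Each score requires one scalar root.

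## 4 Theory

### 4.1 An upper bound on the expected number of false replications

Let $Q_j^*$ denote the score (3) with $E_u$ in place of $\hat E_u$.

**Proposition 1.** Under Assumption 1, $\sum_{j\in\mathcal H_0}\mathrm{pr}(Q_j^*\le x)\le x$ for all $x>0$.

Thus the $Q_j^*/m$ are compound $p$-values (Armstrong, 2022; Ignatiadis, Wang and Ramdas, 2024). The bound holds on average over features, and it replaces the feature-by-feature conditional inequality used by AdaFilter and e-Filter.

### 4.2 FWER / PFER and FDR control

**Theorem 1.** Under Assumptions 1–2, the procedure in Definition 1.1 has $\mathrm{FWER}\le\alpha_0+\delta$ and $\mathrm{PFER}\le\alpha_0+m\delta$.

**Theorem 2.** Let $C(m)=\sum_{k=1}^m1/k$. Under Assumptions 1–2, the procedure in Definition 1.2 has $\mathrm{FDR}\le\alpha_0C(m)+\delta$. If, in addition, the columns of $X$ are independent, $\alpha_0$ and $\delta$ are fixed, and $R\to\infty$ in probability as $m\to\infty$, then $\limsup\mathrm{FDR}\le\alpha_0+\delta$.

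For example, take $\delta=\alpha/(2m)$. Then $\alpha_0=\alpha/2$ controls the FWER and PFER at level $\alpha$, and $\alpha_0=\alpha/\{2C(m)\}$ controls the FDR at level $\alpha$.

### 4.3 Asymptotic power

From now on $m\to\infty$ with $n$, $r$ and $\alpha\in(0,1)$ fixed. We let $L\to\infty$ with $L\le\log m$, and we require $\ell$ and $1/\alpha_0$ to be $m^{o(1)}$. The choices above satisfy this whenever $B=m^{o(1)}$.

**Definition 2.** Let $0<\sigma<1$ and $0<b\le A$.

1. The data are *$\sigma$-sparse* if there is a matrix $Z$ of $N(0,1)$ entries, satisfying Assumption 2, such that with probability tending to one $X$ and $Z$ differ in at most $m^\sigma$ columns.
2. Feature $j$ is an *$(A,b)$-hit* if $P_{(1)j}\le m^{-A}$ and $P_{(r)j}\le m^{-b}$.

Data that satisfy Assumptions 1–2 with at most $m^\sigma$ non-zero mean columns are $\sigma$-sparse. The definition also allows the exceptional columns to contain arbitrary values. Put $y_\sigma=\sqrt{(1-2\sigma)_+}$ and
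$$q=q(\sigma,A,b)=\max\Big\{1-A,\ \ \sigma-b+\big(y_\sigma-\sqrt A+\sqrt b\big)_+^2\Big\}.\tag{4}$$

**Theorem 3.** Suppose the data are $\sigma$-sparse and let $\varepsilon>0$. With probability tending to one, every $(A,b)$-hit has $Q_j\le m^{q+\varepsilon}$. Consequently, with probability tending to one:

1. if $q<0$, the procedure in Definition 1.1 rejects every $(A,b)$-hit;
2. if $\gamma>q$ is fixed, the procedure in Definition 1.2 rejects every $(A,b)$-hit whenever there are at least $m^\gamma$ of them.

The corresponding exponent for the Bonferroni and BH procedures, whose score is $mS_j$, is $1-b$. Since $\sigma+y_\sigma^2<1$, we have $q<1-b$ whenever $b<A$.

### 4.4 Optimality

Call a procedure *valid* if it controls the FWER, or the FDR, at level $\alpha$ whenever Assumption 1 holds and the columns of $X$ are independent. It may be randomized, may use the signs of the $X_{ij}$, and may know $\sigma$, $A$ and $b$.

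**Theorem 4.** Let $0\le\gamma<\min(\sigma,q)$. There are $\sigma$-sparse data, with independent and identically distributed columns, such that:

1. with probability tending to one, there are at least $m^\gamma$ $(A,b)$-hits;
2. every valid procedure has $\mathrm{pr}(R\ge1)\le\alpha+o(1)$.

The restriction $\gamma<\sigma$ only says that the hits fit among the exceptional columns. Theorems 3 and 4 therefore identify $q$ as the critical exponent.

For FWER control the boundary is explicit. Let $A\ge1$ and $\Delta=\sqrt A-y_\sigma>0$. The second term in (4) is strictly decreasing in $b$, and it vanishes at
$$b^*(\sigma,A)=\begin{cases}\sigma,&\Delta\ge\sqrt\sigma,\\[2pt] (\sigma+\Delta^2)^2/(4\Delta^2),&\Delta<\sqrt\sigma.\end{cases}\tag{5}$$
Taking $\gamma=0$ in Theorem 4 gives the following.

**Corollary 1.** If $A>1$ and $b>b^*(\sigma,A)$, the procedure in Definition 1.1 rejects every $(A,b)$-hit in $\sigma$-sparse data with probability tending to one. If $A<1$, or if $A\ge1$ and $b<b^*(\sigma,A)$, no valid procedure has this property for all $\sigma$-sparse data.

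The function $b^*$ is continuous and non-increasing in $A$. The critical exponent for a replication threshold that serves all $A>1$ at once is therefore
$$b^*(\sigma,1)=\begin{cases}(3-\sqrt{1-2\sigma})^2/16,&\sigma\le4/9,\\ \sigma,&\sigma\ge4/9.\end{cases}$$
It decreases to $1/4$ as $\sigma\downarrow0$. At the other end, the Cauchy–Schwarz inequality gives $y_\sigma+\sqrt\sigma\le\sqrt{3/2}$, so $b^*(\sigma,A)=\sigma$ for all $A\ge3/2$.

The exceptional columns in Theorem 4 need not be normal. The next theorem shows that the fourth-root barrier does not depend on this freedom.

**Theorem 5.** Let $A\ge1$ and $0<b<\max\{\sigma,b^*(\sigma/2,A)\}$. For every valid procedure there are mean matrices with at most $m^\sigma$ non-zero columns, at least one of them equal to
$$\sqrt{2\log m}\,\big(\sqrt A,\sqrt b,\dots,\sqrt b\big)^{T},\tag{6}$$
such that $\mathrm{pr}(R\ge1)\le\alpha+o(1)$ when all $nm$ statistics are independent $N(\mu_{ij},1)$.

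Since $b^*(\sigma/2,1)>1/4$, for every $\sigma>0$ this applies to all $b\le1/4$ and some $A>1$. Conversely, a feature with means (6) is an $(A-\varepsilon,b-\varepsilon)$-hit with probability tending to one. ExFilter therefore rejects it with probability tending to one when $A>1$ and $b>b^*(\sigma,A)$.

We close this section by showing that validity of the base $p$-values alone allows no polynomial gain.

**Proposition 2.** Suppose a procedure must control the FWER, or the FDR, whenever the columns are independent and the null statistics are $N(0,1)$, whatever the laws of the non-null statistics. For such procedures, Theorem 4 holds with $q$ replaced by the Bonferroni exponent $1-b$.

## 5 Implications for GWAS replicability

Table 1 evaluates (5). The cost of unknown dependence is concentrated on sparse traits and on hits close to the genome-wide threshold.

| $\sigma$ | $A\downarrow1$ | $A=1.1$ | $A=1.25$ | $A\ge1.5$ | Bonferroni, any $A$ |
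|---|---|---|---|---|---|
| 0.05 | 0.263 | 0.090 | 0.054 | 0.050 | 1 |
| 0.20 | 0.310 | 0.252 | 0.214 | 0.200 | 1 |
| 0.35 | 0.376 | 0.360 | 0.350 | 0.350 | 1 |
| 0.50 | 0.500 | 0.500 | 0.500 | 0.500 | 1 |

*Table 1: The critical replication exponent $b^*(\sigma,A)$ for FWER control.*

The exponents can be read as sample sizes. For a common effect size, the squared mean of a $z$-score is proportional to the number of subjects. Suppose $N$ subjects are needed for genome-wide significance. To first order, the Bonferroni PC procedure needs $r$ studies of size $N$. ExFilter needs one study of size $N$ and $r-1$ studies of size $b^*(\sigma,1)N$, which is close to $N/4$ for a sparse trait. The gain thus arises when one study is much larger than the others, as in the cholesterol analysis of Dey et al. (2025).

## 6 Discussion

We conclude with three limitations.

*First*, the power results concern exponents. The constants in (3) have not been optimized, and we report no simulations. At moderate $m$, ExFilter need not dominate the Bonferroni procedure, although for FWER or PFER control both can be run at level $\alpha/2$ and their rejections pooled.

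*Second*, the boundary is exact for the class in Definition 2. Suppose power is required only on data that satisfy Assumptions 1–2 with at most $m^\sigma$ non-zero mean columns. Our results then place the critical exponent between $\max\{\sigma,b^*(\sigma/2,A)\}$ and $b^*(\sigma,A)$. The two bounds agree when $\sqrt A\ge y_\sigma+\sqrt\sigma$, and both tend to $1/4$ as $A\downarrow1$ and then $\sigma\downarrow0$. We have not closed the gap elsewhere.

*Third*, ExFilter relies on normal margins far into the tails, and the lower bounds use couplings that are not jointly normal. They do not apply to an analyst who is willing to assume joint normality. It would be of interest to find the exponent that replaces $1/4$ for other marginal families, such as Lehmann alternatives for the base $p$-values.

---

# Supplementary Material

Section A proves the statements of Section 4, and Section B proves the lemmata. Throughout,
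$$\lambda=\sqrt{2\log m},\qquad t=\sqrt A,\qquad w=\sqrt b,\qquad v=t-w.$$
We use two standard tail estimates: $2\bar\Phi(x\lambda)\le m^{-x^2}$ for $x\ge0$, and $\bar\Phi[\{x+o(1)\}\lambda]=m^{-x_+^2+o(1)}$ for fixed real $x$. Inequalities in asymptotic arguments are meant for large $m$.

## A Proofs of the statements in Section 4

### A.1 Proof of Proposition 1

Let $\tau=x/(2nm)$. If every $\mu_{ij}$ is zero, the sum is at most $\sum_j\mathrm{pr}(P_{(1)j}\le\tau)\le x/2$. Otherwise $E_u>0$ for all $u$, and we define the constants
$$c_u=\frac{x}{4LE_u},\qquad h_{ij}=\max_{u\in\mathcal U}c_uD_u(\mu_{ij}).$$
They satisfy $\sum_{i,j}h_{ij}\le\sum_uc_uE_u=x/4$.

Suppose $Q_j^*\le x$, and let $i$ be a study with $P_{ij}=P_{(1)j}$. Then $P_{ij}\le\tau$, and $T_u(P_{ij},S_j)\le c_u$ for some $u\in\mathcal U$ with $u\ge P_{ij}$. By (2),
$$\min\{S_j,D_{P_{ij}}(\mu_{ij})\}\le h_{ij}.$$
Since $\beta_{P_{ij}}=P_{ij}+D_{P_{ij}}$, it follows that
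$$\{Q_j^*\le x\}\subset\bigcup_{i=1}^n\Big[\{S_j\le h_{ij}\}\cup\{\beta_{P_{ij}}(\mu_{ij})\le\tau+h_{ij}\}\Big].$$

For $j\in\mathcal H_0$, the first event has probability at most $h_{ij}$. The map $u\mapsto\beta_u(\mu_{ij})$ is the continuous distribution function of $P_{ij}$, so the second event has probability at most $\tau+h_{ij}$. Summing over $i$ and $j$ gives at most $nm\tau+2\sum_{i,j}h_{ij}\le x$. ∎

### A.2 Proof of Theorem 1

Let $\mathcal E$ be the event in Lemma 2. On $\mathcal E$ we have $Q_j\ge Q_j^*$ for all $j$. Put $V^*(x)=\#\{j\in\mathcal H_0:Q_j^*\le x\}$, so that $EV^*(x)\le x$ by Proposition 1. Then $V\le V^*(\alpha_0)$ on $\mathcal E$, and $V\le m$ always. This gives $E(V)\le\alpha_0+m\delta$. By Markov's inequality it also gives $\mathrm{pr}(V\ge1)\le\alpha_0+\delta$. ∎

### A.3 Proof of Theorem 2

The first part uses the argument of Benjamini and Yekutieli (2001). On $\mathcal E$, a rejected feature has $1\le\lceil Q_j^*/\alpha_0\rceil\le R\le m$. Let $g(k)=EV^*(\alpha_0k)\le\alpha_0k$, with $g(0)=0$. Then
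$$\mathrm{FDR}\le\delta+\sum_{k=1}^m\frac{g(k)-g(k-1)}k=\delta+\frac{g(m)}m+\sum_{k=1}^{m-1}\frac{g(k)}{k(k+1)}\le\delta+\alpha_0C(m).$$

For the second part, note that $Q_j^*$ is a function of column $j$ alone. Hence $V^*(x)$ is a sum of independent indicators, with mean and variance at most $x$. Fix $\varepsilon,x_0>0$ and let $x_l=x_0(1+\varepsilon)^l$. By Chebyshev's inequality,
$$\mathrm{pr}\{V^*(x_l)>(1+\varepsilon)x_l\text{ for some }l\ge0\}\le\sum_{l\ge0}\frac1{\varepsilon^2x_l}=\frac{1+\varepsilon}{\varepsilon^3x_0}.$$
Outside this event, $V^*(x)\le(1+\varepsilon)^2x$ for all $x\ge x_0$. Since $V\le V^*(\alpha_0R)$ on $\mathcal E$,
$$\mathrm{FDR}\le\delta+\mathrm{pr}(\alpha_0R<x_0)+\frac{1+\varepsilon}{\varepsilon^3x_0}+(1+\varepsilon)^2\alpha_0.$$
Let $m\to\infty$, then $x_0\to\infty$, then $\varepsilon\to0$. ∎

### A.4 Proof of Theorem 3

Lowering $b$ enlarges the set of hits, and $q$ is continuous. We may therefore assume $b<A$, so that $v>0$.

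Let $y=\min(y_\sigma,t)$. If $y>0$, let $u$ be the smallest point of $\mathcal U$ with $u\ge m^{-y^2}$. If $y=0$, let $u=m^{-1/L}$. In both cases
$$u=m^{-y^2+o(1)},\qquad m^{-A}\le u\le e^{-1},\qquad z_u=\{y+o(1)\}\lambda.$$
In particular, $u$ is allowed in the minimum in (3) for every hit.

The count $N_i(u)$ computed from $Z$ has mean $mu$ and variance at most $Bmu$. So, with probability tending to one, $N_i(u)\le mu+\sqrt{Bmu}\,\log m+m^\sigma$ for all $i$. On this event,
$$\hat E_u\le m^{\max\{\sigma,(1-y^2)/2\}+o(1)}.\tag{7}$$

Next we bound (1) by its value at $\mu=v\lambda$. Every hit satisfies $S_j\le nm^{-b}$ and
$$D_{P_{(1)j}}(v\lambda)\le\beta_{m^{-A}}(v\lambda)\le m^{-b+o(1)}.$$
For the denominator,
$$D_u(v\lambda)\ge\bar\Phi(z_u-v\lambda)-u=m^{-(y-v)_+^2+o(1)}.$$
When $y>0$, the equality holds because $(y-v)_+^2<y^2$. When $y=0$, it holds because the first term tends to one and $u\le e^{-1}$. Hence, uniformly over hits,
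$$T_u(P_{(1)j},S_j)\le m^{-b+(y-v)_+^2+o(1)}.\tag{8}$$

If $y=y_\sigma$, then $(1-y^2)/2\le\sigma$, and the exponents in (7) and (8) add up to the second term of (4). If $y=t<y_\sigma$, then $A<1-2\sigma$, and they add up to $(1-A)/2\le1-A$. Finally, $2nmP_{(1)j}\le2nm^{1-A}$. Thus $Q_j\le m^{q+o(1)}$ uniformly over hits.

Part 1 follows because $1/\alpha_0=m^{o(1)}$. For part 2, suppose there are $k\ge m^\gamma$ hits. Each has $Q_j\le\alpha_0k$, so $R\ge k$ and all of them are rejected. ∎

### A.5 Preliminaries for the lower bounds

Let $\nu_x=N(x\lambda,1)$, with density $f_x$. Let $U=\nu_0^{\otimes n}$, and let $U_i(\rho)$ be $U$ with its $i$th factor replaced by $\rho$. Write $\chi^2(H,G)=\int(dH/dG-1)^2\,dG$.

Call a law $H$ on $\mathbb R^n$ *null* if it is a finite mixture of laws whose margins are normal with unit variance, at most one margin in each having non-zero mean. Draw the columns independently from a null $H$ and condition on the mixture labels. Then Assumption 1 holds, the columns are independent and, since $r\ge2$, every PC null is true. The FWER and the FDR then both equal $\mathrm{pr}(R\ge1)$. This gives the first of the following facts.

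**(F1)** If $H$ is null, a valid procedure has $\mathrm{pr}(R\ge1)\le\alpha$ under $H^{\otimes m}$.

**(F2)** If $m\chi^2(H,G)\to0$, the total variation distance between $H^{\otimes m}$ and $G^{\otimes m}$ tends to zero. This holds because $1+\chi^2$ is multiplicative over products.

**(F3)** Suppose $G\ge(1-\eta)U$ with $m\eta=o(m^\sigma)$, and $G$ gives the $(A,b)$-hits probability at least $m^{\gamma'-1}/2$ for some $\gamma'>\gamma$. Then $G^{\otimes m}$ is $\sigma$-sparse, by Markov's inequality. It has at least $m^\gamma$ hits with probability tending to one, by Chebyshev's inequality.

We also use one coupling twice. Let $\rho_1=\nu_v$ and $\rho_i=\nu_0$ for $i\ge2$. Given $p\in(0,1)$ and probability measures $c_i$ with $pc_i\le\rho_i$, put
$$\rho_i'=\frac{\rho_i-pc_i}{1-p},\qquad K=p\bigotimes_ic_i+(1-p)\bigotimes_i\rho_i'.\tag{9}$$
The margins of $K$ are $\rho_1,\dots,\rho_n$, so $K$ is null.

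**Lemma 3.** Let $0<y\le t$.

(a) If $v\le y/2$, then $(1-y^2)/2-b+(y-v)^2\le(1-A)/2$.

(b) If $y/2\le v\le y$, then
$$\int_{-\infty}^{y\lambda}\frac{f_v^2}{f_0}\le m^{y^2-2(y-v)^2},\qquad\int_{y\lambda}^\infty\frac{f_v^2}{f_y}\le m^{-2(y-v)^2}.$$

### A.6 Proof of Theorem 4

Fix $\gamma'$ with $\gamma<\gamma'<\min(\sigma,q)$. By (F1)–(F3), it suffices to find a law $G$ as in (F3) and a null law $H$ with $m\chi^2(H,G)\to0$.

**Case 1: $\gamma'<1-A$.** Let $\pi=\bar\Phi(t\lambda)$ and let $c$ be $\nu_0$ conditioned on $[t\lambda,\infty)$. With $p=m^{\gamma'-1}$ we have $np\le\pi$. Since $U_i(c)\le U/\pi$, the measure
$$K_0=p\,c^{\otimes n}+\{1+(n-1)p\}U-p\sum_{i=1}^nU_i(c)$$
is non-negative. It has total mass one, and each of its margins is $\nu_0$.

On $[t\lambda,\infty)$ we have $f_0/f_t\le m^{-A}$. Hence $c\le M\nu_t$ with $M=m^{-A}/\pi=m^{o(1)}$. The law
$$H=(1-nMp)K_0+Mp\sum_{i=1}^nU_i(\nu_t)$$
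is null, and $H\ge(1-nMp)(U+p\,c^{\otimes n})$. A draw from $c^{\otimes n}$ is a hit, and $m\cdot nMp=o(m^\sigma)$. So $G=H$ has the required properties.

**Case 2: $\gamma'\ge1-A$.** Write $y=y_\sigma$. By (4), $\gamma'<\sigma-b+(y-v)_+^2$. Also $A>1-\sigma\ge y^2$, so $t>y$. Choose $\theta$ with
$$\gamma'+b<\theta<\sigma+(y-v)_+^2,$$
and note that $\theta<1$. Put $\omega=m^{\theta-1}$ and $p=m^{\gamma'-\theta}$.

Let $c_1$ be $\nu_v$ conditioned on $[t\lambda,\infty)$. For $i\ge2$, let $c_i$ be $\nu_0$ conditioned on $[w\lambda,\infty)$. Each conditioning event has probability $\bar\Phi(w\lambda)=m^{-b+o(1)}\ge p$, so (9) defines a null law $K$. Let
$$H=(1-\omega)U+\omega K.$$
A draw from $\bigotimes_ic_i$ is a hit, and this component has weight $\omega p=m^{\gamma'-1}$ in $H$. If $v\ge y$, then $\theta<\sigma$ and we take $G=H$.

Now suppose $v<y$. Then $y>0$ and $\sigma=(1-y^2)/2$. If $v\le y/2$, Lemma 3(a) would give $\gamma'<(1-A)/2\le\gamma'/2$, which is impossible because $\gamma'>0$. Hence $y/2<v<y$.

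Write $K=K_-+K_+$, where $K_-$ and $K_+$ are the restrictions of $K$ to $\{z_1<y\lambda\}$ and $\{z_1\ge y\lambda\}$. The mass of $K_+$ is $\pi_+=\bar\Phi\{(y-v)\lambda\}\le m^{-(y-v)^2}$. Define
$$G=(1-\omega\pi_+)U+\omega K_+.$$
Then $m\omega\pi_+=o(m^\sigma)$. Also $K_+\ge p\bigotimes_ic_i$, because $t>y$. So $G$ is as in (F3).

It remains to compare $H$ with $G$. We have $H-G=\omega\{K_--(1-\pi_+)U\}$ and $G\ge U/2$. The density $dK_-/dU$ has mean $1-\pi_+$ under $U$, and
$$\frac{dK_-}{dU}(z)\le(1-p)^{1-n}\,\frac{f_v(z_1)}{f_0(z_1)}\,\mathbb I(z_1<y\lambda).$$
Since $p\to0$, Lemma 3(b) gives
$$m\chi^2(H,G)\le2m\omega^2\int\Big(\frac{dK_-}{dU}\Big)^2dU\le4m^{2\theta-1+y^2-2(y-v)^2}=4m^{2\{\theta-\sigma-(y-v)^2\}}\to0.\qquad∎$$

### A.7 Proof of Theorem 5

Let $\Lambda=\nu_t\otimes\nu_w^{\otimes(n-1)}$ be the law of a column with means (6) and independent entries. Take $\theta\in(b,1)$, to be specified below, and put $\omega=m^{\theta-1}$ and $p=m^{-\theta}\log m$.

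**Step 1: effects in a single study can imitate $\Lambda$.** Let $c_i$ be the $i$th factor of $\Lambda$, conditioned to lie within $\sqrt\lambda$ of its mean. That mean exceeds the mean of $\rho_i$ by $w\lambda$, so
$$\frac{dc_i}{d\rho_i}\le M:=2\exp\big(w^2\lambda^2/2+w\lambda^{3/2}\big)=m^{b+o(1)}.$$
Since $pM\to0$, (9) defines a null law $K$. For a measure $W$ equal to $1-\omega$ times a null law, let
$$H=W+\omega K,$$
$$H'=W+\omega p\Lambda+\omega(1-p)\bigotimes_i\rho_i',$$
$$G'=W+\omega p\Lambda+\omega(1-p)U_1(\nu_v).$$
The law $H$ is null. The total variation distance between $H^{\otimes m}$ and $H'^{\otimes m}$ is at most
$$m\omega p\cdot2n\bar\Phi(\sqrt\lambda)\le ne^{-\lambda/2}\log m\to0.$$
Moreover, $\chi^2(\rho_i',\rho_i)=\{p/(1-p)\}^2\chi^2(c_i,\rho_i)\le4p^2M$. Since $G'\ge\omega(1-p)\bigotimes_i\rho_i$,
$$m\chi^2(H',G')\le m\omega\,\chi^2\Big(\bigotimes_i\rho_i',\bigotimes_i\rho_i\Big)=O(m^\theta p^2M)=m^{b-\theta+o(1)}\to0.$$
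By (F1) and (F2), a valid procedure has $\mathrm{pr}(R\ge1)\le\alpha+o(1)$ under $G'^{\otimes m}$.

**Step 2: these effects are few, or can be hidden.** If $b<\sigma$, take $\theta\in(b,\sigma)$, $W=(1-\omega)U$ and $G=G'$.

Otherwise $\sigma\le b<b^*(\sigma/2,A)$. Let $y=y_{\sigma/2}=\sqrt{1-\sigma}$. Then $\sigma/2-b+(y-v)_+^2>0$, which forces $v<y$. Lemma 3(a) and $A\ge1$ then force $v>y/2$. Choose $\theta$ with $b<\theta<\sigma/2+(y-v)^2$. Put $\eta=m^{\sigma-1}/2=m^{-y^2}/2$ and
$$W=(1-\omega-\eta)U+\eta U_1(\nu_y),\qquad G=(1-\omega p-\eta)U+\eta U_1(\nu_y)+\omega p\Lambda.$$
Then $G'-G=\omega(1-p)\{U_1(\nu_v)-U\}$ and $G\ge U/2+\eta U_1(\nu_y)$. Using $(f_v-f_0)^2\le f_v^2+f_0^2$ and Lemma 3(b),
$$\chi^2(G',G)\le\omega^2\Big(2+2\int_{-\infty}^{y\lambda}\frac{f_v^2}{f_0}+\frac1\eta\int_{y\lambda}^\infty\frac{f_v^2}{f_y}\Big)\le6\omega^2m^{y^2-2(y-v)^2}.$$
The last step uses $y^2-2(y-v)^2>0$. Hence $m\chi^2(G',G)\le6m^{2\theta-\sigma-2(y-v)^2}\to0$.

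**Step 3: fixing the means.** In both cases $\mathrm{pr}(R\ge1)\le\alpha+o(1)$ under $G^{\otimes m}$. Given the mixture labels, all entries are independent and normal with unit variance. The number of columns with means (6) is binomial with mean $\log m$. The number of non-zero mean columns is binomial with mean at most $m^\sigma/2+\log m$. With probability tending to one, the first number is positive and the second is at most $m^\sigma$. By averaging, some set of labels with both properties has conditional rejection probability at most $\alpha+o(1)$. ∎

### A.8 Proof of Proposition 2

Fix $\gamma'$ with $\gamma<\gamma'<\min(\sigma,1-b)$ and put $p=m^{\gamma'-1}$. Let $c_1$ and $c$ be $\nu_0$ conditioned on $[t\lambda,\infty)$ and on $[w\lambda,\infty)$, respectively. Let $J=c_1\otimes c^{\otimes(n-1)}$, so that a draw from $J$ is a hit. Since $np\le\bar\Phi(w\lambda)$,
$$K_1=pJ+\{1+(n-2)p\}U-p\sum_{i=2}^nU_i(c)$$
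is a probability measure. All of its margins except the first are $\nu_0$. Put
$$H=\{1-(n-1)p\}K_1+p\sum_{i=2}^nU_i(c).$$
Each component of $H$ has only one margin different from $\nu_0$, so every PC null is true given the labels. The procedure therefore has $\mathrm{pr}(R\ge1)\le\alpha$ under $H^{\otimes m}$. Since $H\ge\{1-(n-1)p\}(U+pJ)$, (F3) applies with $G=H$. ∎

## B Proofs of Lemmata 1–3

### B.1 Proof of Lemma 1

With $\phi$ the standard normal density,
$$D_u'(\mu)=\phi(z_u-\mu)-\phi(z_u+\mu)=2\phi(z_u)e^{-\mu^2/2}\sinh(z_u\mu).$$
This gives the stated properties of $D_u$. The ratio $k=D_p'/D_u'$ has logarithmic derivative $z_p\coth(z_p\mu)-z_u\coth(z_u\mu)$. This is non-negative for $\mu>0$, because $z_p\ge z_u>0$ and $x\coth x$ is increasing on $(0,\infty)$. Hence
$$D_p(\mu)=\int_0^\mu kD_u'\le k(\mu)D_u(\mu),$$
and $(D_p/D_u)'=D_u'(kD_u-D_p)/D_u^2\ge0$.

Inequality (2) is trivial at $\mu=0$, so by symmetry let $\mu>0$. Take any $\mu'>0$. If $\mu'\le\mu$, then $s/D_u(\mu)\le s/D_u(\mu')$. If $\mu'>\mu$, then $D_p(\mu)/D_u(\mu)\le D_p(\mu')/D_u(\mu')$. In both cases
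$$\frac{\min\{s,D_p(\mu)\}}{D_u(\mu)}\le\frac{\max\{s,D_p(\mu')\}}{D_u(\mu')}.$$
Taking the infimum over $\mu'$ proves (2). If $s<1-p$, the root $\hat\mu$ exists. Evaluating (1) and (2) at $\hat\mu$ gives $T_u(p,s)=s/D_u(\hat\mu)$. ∎

### B.2 Proof of Lemma 2

Fix $i$ and $u$. Write $N=N_i(u)$ and $\bar N=E(N)=mu+\sum_jD_u(\mu_{ij})$. By Assumption 2, $N$ is a sum of independent variables $Y\in[0,B]$. For $\xi>0$, each satisfies
$$Ee^{-\xi Y}\le1-\xi EY+\xi^2EY^2/2\le\exp(-\xi EY+\xi^2B\,EY/2).$$
Chernoff's bound then gives
$$\mathrm{pr}\big(N\le\bar N-\sqrt{2\ell\bar N}\big)\le e^{-\ell/B}=\delta/(nL).$$
Outside this event, solving the quadratic inequality in $\sqrt{\bar N}$ yields
$$\bar N\le N+\ell+\sqrt{2\ell N+\ell^2}\le N+\sqrt{2\ell N}+2\ell.$$
Take a union bound over the $nL$ pairs $(i,u)$, subtract $mu$, and sum over $i$. ∎

### B.3 Proof of Lemma 3

(a) Since $b=(t-v)^2$, $t\ge y$ and $2v\le y$,
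$$(y-v)^2-b=y^2-t^2+2v(t-y)\le yt-t^2\le(y^2-t^2)/2.$$
Adding $(1-y^2)/2$ gives the claim.

(b) For any $x$, $f_v^2/f_x=m^{2(v-x)^2}f_{2v-x}$. The first integral therefore equals $m^{2v^2}\bar\Phi\{(2v-y)\lambda\}$. This is at most $m^{2v^2-(2v-y)^2}=m^{y^2-2(y-v)^2}$. The second integral equals $m^{2(y-v)^2}\bar\Phi\{2(y-v)\lambda\}$, which is at most $m^{-2(y-v)^2}$. ∎
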